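\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand*\R{\mathbb{R}}
\newcommand*\caL{\mathcal{L}}
\newcommand*\caG{\mathcal{G}}
\newcommand*\caT{\mathcal{T}}
\newcommand*\caU{\mathcal{U}}
\newcommand*\btheta{\boldsymbol{\theta}}
\newcommand*\bfeta{\boldsymbol{\eta}}
\newcommand*\ba{\mathbf{a}}
\newcommand*\bb{\mathbf{b}}
\newcommand*\bc{\mathbf{c}}
\newcommand*\bu{\mathbf{u}}
\newcommand*\bx{\mathbf{x}}
\newcommand*\bB{\mathbf{B}}
\newcommand*\bM{\mathbf{M}}
\newcommand*\bT{\mathbf{T}}
\newcommand*\eps{\varepsilon}

\title{Computing Higher-Order Information at the Square-Root Barrier, and Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Higher-Order Information at the Square-Root Barrier}
\institute{}

\begin{document} \sloppy
\maketitle

\begin{abstract}
When the parameters of a model are split into $S$ subsets, the order-$d$
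derivative of its loss can be summarized by a tensor with $D = S^d$
coefficients. Wolinski computes this tensor exactly for the price of
$S^{d-1}$ evaluations of the loss.

We show that, for large models, about $\sqrt{D}$ evaluations are enough, up to
the inefficiency of matrix multiplication. For every straight-line program and
every fixed $d$, the cost per gate is $D^{\omega(2,1,1)/6+\eps}$, plus one
additive term polynomial in $S$. The exponent is at most $25/48$. If
$\omega = 2$ it equals $1/2$, which is optimal for even $d$ when linear layers
are black boxes. The proof rests on a new identity: many copies of any
$n \times n \times n$ tensor reduce to essentially the same number of matrix
products of format $n \times \sqrt{n} \times \sqrt{n}$.

We then show that shallow models go strictly below the square root,
unconditionally. There is an absolute constant $\eps_0 > 0$ such that, for all
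large $d$, order-$d$ moment tensors cost $D^{1/2 - \eps_0}$ operations per
sample. Consequently, every polynomial of degree $d$ in $S$ variables can be
evaluated on a polynomially large batch in $O(S^{(1/2-\eps_0) d})$ operations
per point, which beats the baby-step giant-step method.
\end{abstract}

\section{Introduction}

The gradient of a loss costs a constant number of evaluations of that loss
\cite{baur1983}. Beyond order 1, the known costs grow quickly. To control them,
Wolinski \cite{wolinski2023} partitions the parameters $\btheta \in \R^P$ of a
loss $\caL$ into $S \ll P$ subsets, cuts a direction $\bu$ into the
corresponding pieces $\bu_1, \cdots, \bu_S$, and keeps only the derivatives at
$\bfeta = 0$ of
\begin{align}
f(\bfeta) := \caL(\btheta + \eta_1 \bu_1 + \cdots + \eta_S \bu_S) . \label{eqn:f}
\end{align}
The order-$d$ derivative of $f$ is the \emph{summary}
$\mathbf{D}^d_{\btheta}(\bu)$. It has $D := S^d$ coefficients, and
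\cite[Table 1]{wolinski2023} gives its complexity as $S^{d-1} \times P$.
We ask what the factor $S^{d-1}$ should really be.

\paragraph{Main contribution: a reduction to matrix multiplication.}
The obstacle is the computation of a long sum
$\sum_g \ba_g \otimes \bb_g \otimes \bc_g$, with a few terms per gate of the
program. For vectors of size $n$, classical methods pay $n^2$ per term, even if
matrices can be multiplied in quadratic time. We show that one term costs no
more than one product of an $n \times \sqrt{n}$ matrix by a
$\sqrt{n} \times \sqrt{n}$ matrix, up to a factor $n^{\eps}$. Done naively, this
product also takes $n^2$ operations. So the reduction loses nothing, and every
saving on matrix multiplication carries over.

\paragraph{Application: derivatives of an arbitrary loss.}
The factor $S^{d-1}$ can then be replaced by $S^{25 d/48 + \eps}$ for every
sufficiently large program, and by $S^{d/2+\eps}$ if $\omega = 2$.
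At order 3, the factor $S^2$ becomes $S^{1.5625 + \eps}$.

\paragraph{Application: shallow models.}
For generalized linear models, the summary is a weighted moment tensor, and the
cost $\sqrt{D}$ per sample is classical. With a second identity, we lower this
exponent by an absolute constant. The same gain holds for evaluating an
arbitrary polynomial of large fixed degree at many points.

\paragraph{Structure of the paper.}
Section \ref{sec:context} reviews earlier work and explains why the square root
is the natural target. Section \ref{sec:core} states the reduction, and Sections
\ref{sec:loss} and \ref{sec:shallow} give the two applications.
Section \ref{sec:discussion} discusses their limits. The appendices contain the
proofs.

\section{Context and motivation} \label{sec:context}

We count arithmetic operations on real numbers, with fixed constants available.
We write $[q] := \{1, \cdots, q\}$. The exponents denoted by $K$, and the
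constants hidden in $O(\cdot)$, depend only on $d$ and on the accuracy
parameters of the statement.

\subsection{Higher-order differentiation}

Taylor-mode differentiation gives all the derivatives of $f$ up to order $d$
with an overhead $O(S^d)$ \cite{griewank2000}. The reverse mode saves one factor
$S$, and \cite{wolinski2023} reaches this bound by iterating Pearlmutter's
Hessian-vector product \cite{pearlmutter1994}. We know of no smaller published
overhead for general programs.

\paragraph{The $2n+1$ rule.}
In perturbation theory, Wigner's rule states that a stationary quantity is
determined to order $2n+1$ by its arguments to order $n$. Quantum chemistry
applies it to a Lagrangian to reduce the number of response equations
\cite{helgaker1988}. We use the same device. It leaves a sum of triple products
to be assembled, and for a general program this sum dominates the cost.

\subsection{Using fast matrix multiplication} \label{sec:mm}

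Let $\omega(x,y,z)$ be the exponent of the product of an $n^x \times n^y$ matrix
by an $n^y \times n^z$ matrix, and let $\omega := \omega(1,1,1)$. This function
is symmetric, homogeneous and subadditive, and it is the same over $\R$ and
$\mathbb{C}$ \cite{lotti1983,bcs1997}. We define
\begin{align*}
\kappa := \omega(2,1,1) - 3 \geq 0, \qquad
\tau := \frac{\omega(2,1,1)}{6} = \frac{1}{2} + \frac{\kappa}{6} .
\end{align*}
Our proofs use two known results.
\begin{itemize}
\item \textbf{Long products} \cite{lotti1983}. For every $\eps > 0$, there is an
integer $k \geq 1$ such that $\omega(1,1,k) < k + 1 + \eps$. By cutting into
blocks, a matrix product with dimensions $E, E, N$, in any order, therefore costs
\begin{align}
O\big((N + E^k) \, E^{1+\eps}\big) . \label{eqn:long}
\end{align}
\item \textbf{Square products} \cite{openai2026}. We have $\omega \leq 9/4$.
\end{itemize}
Since $\kappa \leq \omega - 2$, we have $\kappa \leq 1/4$ and $\tau \leq 13/24$,
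and $\tau = 1/2$ if $\omega = 2$. The bound
$\omega(1,k,1) \leq 1 + k + 1/(4k)$ for $k \geq 1/2$ \cite{uznanski2026}
improves this to $\tau \leq 25/48$. It is used only for the numerical values that
we quote.

\paragraph{Direct sums.}
Strassen conjectured that tensor rank is additive on direct sums
\cite{strassen1973}. Sch\"onhage disproved this for border rank
\cite{schonhage1981}, and Shitov disproved it for rank \cite{shitov2019}.
For \emph{Kronecker powers} of an $n \times n \times n$ tensor, the cost per
factor is at most $n^{2\omega/3}$ \cite{strassen1988}. That bound says nothing
about independent copies, which are what we need.

\paragraph{Evaluating polynomials at many points.}
The baby-step giant-step method \cite{paterson1973} splits each monomial into
two halves. It combines well with rectangular matrix multiplication
\cite{nusken2004}. With \eqref{eqn:long}, it evaluates a polynomial of degree
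$d$ in $S$ variables in $O(S^{\lceil d/2 \rceil + \eps})$ operations per point.
The nearly linear bounds of \cite{kedlaya2011} concern a different regime, with
few variables and large individual degrees.

\paragraph{Origin of our tools.}
Our starting point was the algorithm of Alman and Vassilevska Williams for thin
matrix products \cite{alman2026}. It treats separately the products that serve
few outputs and those that serve many. We send the two kinds to different
orders of multiplication. Lemma \ref{lem:separation} is an exact variant of the
separation step of \cite{openai2026}, obtained with Behrend's spheres
\cite{behrend1946}; see also \cite{alon2012}. The cancellation in
Appendix \ref{app:first} is modeled on Strassen's tensor \cite{strassen1987},
and uses Nisan--Wigderson designs \cite{nisan1994}. Appendix \ref{app:second}
iterates the principle of coded caching \cite{maddah2014}.

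\subsection{Motivation} \label{sec:floor}

\paragraph{Why the square root?}
Let $k := \lfloor d/2 \rfloor$. Take one variable $\eta_0$ and $2k$ groups
$\bfeta^1, \cdots, \bfeta^{2k}$ of $r$ variables each, so that $S = 2kr + 1$.
For an $r^k \times r^k$ matrix $\mathbf{A}$, consider
\begin{align*}
f(\bfeta) = \eta_0^{\,d-2k} \,
(\bfeta^1 \otimes \cdots \otimes \bfeta^k)^T \mathbf{A} \,
(\bfeta^{k+1} \otimes \cdots \otimes \bfeta^{2k}) .
\end{align*}
Evaluating $f$ takes one product by $\mathbf{A}$, whereas its order-$d$
derivatives list all the entries of $\mathbf{A}$. Suppose that $\mathbf{A}$ is a
black box, such as a long chain of linear layers, that can only be run forward
or transposed. After fewer than $r^k$ calls, some rank-one perturbation of
$\mathbf{A}$ is still undetected. Hence the overhead is
$\Omega(S^{\lfloor d/2 \rfloor})$ in this model.

\paragraph{What stands in the way?}
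The $2n+1$ rule leaves products of three polynomials whose degrees add up to at
most $d$. One can multiply the two factors of lowest degree and then apply
\eqref{eqn:long}. This gives the exponent $\lfloor 2d/3 \rfloor$, which is no
gain at $d = 3$. The hard case is that of three factors of degree $d/3$, since
multiplying any two of them is already too expensive.

\section{Summing many tensor products} \label{sec:core}

Given $N$ triples of vectors, of sizes $(n_1, n_2, n_3)$, we want to compute
\begin{align}
\bM := \sum_{g = 1}^{N} \ba_g \otimes \bb_g \otimes \bc_g . \label{eqn:moment}
\end{align}

\paragraph{Two orders of multiplication.}
We process the triples in batches, indexed by a set of labels $\caG$ of size
$G$. We look at one coordinate $a_g$ of $\ba_g$ and one coordinate $c_g$ of
$\bc_g$ at a time. With $q := n_2$, the corresponding $q$ entries of the sum
over one batch are the coefficients of $y_1, \cdots, y_q$ in
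\begin{align*}
\Phi_{G,q} := \sum_{g \in \caG} \sum_{j \in [q]} y_j \, a_g \, b_{g,j} \, c_g .
\end{align*}

\begin{definition}
Let $\bB(b)$ be a matrix of linear forms in the $b_{g,j}$, with at most $W$ rows
and $W$ columns. A \emph{right term} of width $W$ is an expression
$\alpha(a)^T \bB(b) \, \upsilon(y,c)$. A \emph{left term} of width $W$ is an
expression $\upsilon(y,a)^T \bB(b) \, \alpha(c)$. In both cases, $\alpha$ is a
vector of linear forms and $\upsilon$ is a vector of bilinear forms.
\end{definition}

In a right term we multiply $a$ and $b$ first, and in a left term we multiply
$b$ and $c$ first. The same matrix $\bB(b)$ serves for all the coordinates of
$\ba_g$ or $\bc_g$, so this first multiplication is a matrix product. The
remaining work is shared between batches, by \eqref{eqn:long}.

\begin{proposition}[First identity] \label{prop:first}
Let $0 < \eps < 1$. For all integers $n \geq 2$ and $q_1, q_2 \in [n]$, there is
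$G = O(n^K)$ such that $\Phi_{G, q_1 q_2}$ is a sum of
\begin{itemize}
\item $O(G n^{\eps} q_1/q_2)$ right terms of width $O(n^{\eps} q_2)$, and
\item $O(G n^{\eps} q_2/q_1)$ left terms of width $O(n^{\eps} q_1)$.
\end{itemize}
\end{proposition}

Each of the two families contains many unwanted monomials, and these cancel
exactly between the families. The proof is in Appendix \ref{app:first}.
In Appendix \ref{app:algo}, we derive the following bound.

\begin{theorem} \label{thm:moment}
Let $\eps > 0$, and let $e_1, e_2, e_3 \in [0, 1/2]$ be fixed, with
$e_1 + e_2 + e_3 \leq 1$. There is $K$ such that, whenever $n_i \leq D^{e_i}$
for $i = 1, 2, 3$, the tensor $\bM$ can be computed in
$O(N D^{\tau + \eps} + D^K)$ operations.
\end{theorem}

\paragraph{The cubic format.}
For $n_1 = n_2 = n_3 = n$, the cost per term is $O(n^{25/16 + \eps})$. By
differentiating $\langle \bT, \bM \rangle$ with respect to the $\bc_g$
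\cite{baur1983}, any bilinear map $\bT : \R^n \times \R^n \to \R^n$ can be
evaluated at that cost per pair of inputs. The reduction itself can be stated
without reference to any exponent.

\begin{corollary} \label{cor:rank}
For all $\eps > 0$ and $n \geq 2$, there is $G = O(n^K)$ with the following
property. For every $n \times n \times n$ tensor $\bT$, the direct sum
$\bT^{\oplus G}$ is a restriction of a direct sum of $O(G n^{\eps})$ matrix
multiplication tensors
$\langle n, \lceil \sqrt{n} \rceil, \lceil \sqrt{n} \rceil \rangle$.
\end{corollary}

A generic tensor of this format has rank at least $n^2/3$, by counting
parameters. So, for almost every $\bT$, the rank of $\bT^{\oplus G}$ is smaller
than $G \operatorname{rank}(\bT)$ by a factor $\Omega(n^{7/16 - 2\eps})$.

\section{Application: derivatives of an arbitrary loss} \label{sec:loss}

\subsection{Presentation}

A \emph{program} is a sequence of gates. Each gate is an input, a constant, a
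sum or a product of two earlier gates, or a univariate function of an earlier
gate, such as $\exp$, $\tanh$ or $1/x$. We assume that these functions are
$\mathcal{C}^d$ near the values met, and that their first $d$ derivatives are
available at unit cost. A gate is \emph{nonlinear} if it applies a univariate
function, or if it multiplies two gates that both depend on the inputs.

\begin{theorem} \label{thm:main}
Let $d \geq 2$ and $\eps > 0$. Let $f : \R^S \to \R$ be given by a program with
$N$ gates, of which $N_{\times}$ are nonlinear. Then all the derivatives of $f$
of order at most $d$ at a given point can be computed exactly in
\begin{align*}
O\big(N S^{\lfloor d/2 \rfloor} + N_{\times} S^{\tau d + \eps} + S^K\big)
\end{align*}
operations.
\end{theorem}

The proof is in Appendix \ref{app:main}. If $\caL$ has $N \geq P$ gates, then
the function \eqref{eqn:f} has $O(N)$ gates, because the $\bu_s$ have disjoint
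supports. Therefore, the summary $\mathbf{D}^d_{\btheta}(\bu)$ costs
$O(S^{\tau d + \eps})$ evaluations of $\caL$ as soon as $N \geq S^K$.
Table \ref{tbl:comparison} compares the exponents.

\begin{table}[t]
\caption{Exponent of $S$ in the cost per gate of the order-$d$ summary, up to
an arbitrarily small $\eps$.} \label{tbl:comparison}
\vspace*{3mm}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcccc}
\toprule
Technique & Exponent & $d = 3$ & $d = 6$ & $d = 12$ \\ \midrule
Nested differentiation \cite{wolinski2023} & $d - 1$ & $2$ & $5$ & $11$ \\
$2n+1$ rule and long products & $\lfloor 2d/3 \rfloor$ & $2$ & $4$ & $8$ \\
Theorem \ref{thm:main} & $25 d/48$ & $1.5625$ & $3.125$ & $6.25$ \\
Theorem \ref{thm:main}, if $\omega = 2$ & $d/2$ & $1.5$ & $3$ & $6$ \\ \midrule
Black-box lower bound & $\lfloor d/2 \rfloor$ & $1$ & $3$ & $6$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Properties}

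\paragraph{No assumption on the architecture.}
The bound does not depend on the depth of the program, on its sparsity, or on
how its weights are shared. It gives every coefficient of the summary, including
all the interactions between distant layers.

\paragraph{Moderately wide networks reach the exponent $\lfloor d/2 \rfloor$.}
Consider a multilayer perceptron with one subset per tensor. We can write
$(\mathbf{W} + \eta_s \mathbf{U}) \bx = \mathbf{W} \bx + \eta_s (\mathbf{U} \bx)$.
Then $N = O(P)$ per example, while $N_{\times}$ is proportional to the number of
neurons. So the first term of Theorem \ref{thm:main} dominates the second when
the average fan-in exceeds $S^{\tau d - \lfloor d/2 \rfloor + \eps}$. For even
$d$, a fan-in of $S^{d/48 + \eps}$ is enough.

\section{Application: shallow models} \label{sec:shallow}

Let $\caL(\btheta) = \sum_{g=1}^N \ell_g(\mathbf{z}_g^T \btheta)$ be the loss of
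a generalized linear model. Define
$w_g := \ell_g^{(d)}(\mathbf{z}_g^T \btheta)$ and
$\bx_g := (\mathbf{z}_g^T \bu_s)_{s \in [S]}$, which cost $O(P)$ per sample. Then
\begin{align}
\mathbf{D}^d_{\btheta}(\bu) = \sum_{g=1}^N w_g \, \bx_g^{\otimes d} .
\label{eqn:shallow}
\end{align}
Here we are free to group the $d$ factors as we like. Two equal groups give the
square root. Three groups, treated by Theorem \ref{thm:moment}, do no better.
However, a small middle group can be handled almost for free.

\begin{proposition}[Second identity] \label{prop:second}
Let $L \geq 2$ be a fixed integer. For every $q \geq 2$, there is $G = O(q^K)$
such that $\Phi_{G,q}$ is the sum of one right term and one left term, both of
width $O(G q^{2/L})$.
\end{proposition}

With $q_1 = q_2$, the terms of Proposition \ref{prop:first} have a total width of
about $G \sqrt{q}$. Proposition \ref{prop:second} has a much smaller total width,
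but it uses large matrices. These are affordable when the two outer groups are
much larger than the middle one.

\begin{theorem} \label{thm:shallow}
There are absolute constants $\eps_0 > 0$ and $d_0$ such that, for every fixed
$d \geq d_0$, each of the following tasks can be done in
\begin{align*}
O\big(N S^{(1/2 - \eps_0) d} + S^K\big)
\end{align*}
operations, for arbitrary $\bx_1, \cdots, \bx_N \in \R^S$:
\begin{enumerate}
\item computing the tensor \eqref{eqn:shallow}, for arbitrary weights $w_g$;
\item evaluating an arbitrary polynomial of degree at most $d$ at all the $\bx_g$.
\end{enumerate}
\end{theorem}

Both statements are proved in Appendix \ref{app:second}. The only bound on
matrix multiplication that they use is \eqref{eqn:long}.

\section{Discussion} \label{sec:discussion}

The cost of exact higher-order information in a large model is governed by the
square root of the number of coefficients. Shallow models do strictly better.
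Several questions remain.

\paragraph{The exact exponent.}
We have not reached $1/2$ unconditionally for general programs. A gap of $1/48$
remains, and it comes entirely from $\omega(2,1,1)$. Even if $\omega = 2$, a
factor $\sqrt{S}$ separates our bounds for odd $d$. Also, the lower bound of
Section \ref{sec:floor} concerns black-box layers, not unrestricted circuits.

\paragraph{Practical use.}
The exponents $K$ and the threshold $d_0$ given by our proofs are very large,
and $\eps_0$ is very small. We have not studied numerical stability. Only the
classical part of Appendix \ref{app:main} is directly usable: with naive
products, it costs $O(N S^{\lfloor d/2 \rfloor} + N_{\times} S^d)$. Smaller sets
of labels would be the first step toward a practical version of the rest.

\newpage
\appendix

\section{Two combinatorial tools} \label{app:tools}

The first tool checks two equalities, each over a range of size $q$, with a sum
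of barely more than $q$ terms.

\begin{lemma}[Separation] \label{lem:separation}
For every $\eps > 0$, there is $C \geq 1$ with the following property. For every
integer $q \geq 1$ and every finite set $\caT$ with $|\caT| \geq C q^{1+\eps}$,
there are functions $\varphi_{h,j}, \psi_{h,j}, \chi_h : \caT \to \mathbb{Q}$,
for $h, j \in [q]$, such that
\begin{align}
\sum_{t \in \caT} \varphi_{h,j}(t) \, \psi_{h,j'}(t) \, \chi_{h'}(t)
= \delta_{h h'} \, \delta_{j j'} . \label{eqn:separation}
\end{align}
\end{lemma}

\begin{proof}
Fix an integer $e \geq 3$ with $e/(e-2) \leq 1 + \eps$. Let
$r := \lceil (e q)^{1/(e-2)} \rceil$ and $B := \{0, \cdots, r-1\}^e$.
Inner products between points of $B$ take at most $e r^2$ values, and
$|B|/(e r^2) \geq q$. So there are distinct points $x_1, \cdots, x_q \in B$ of
equal norm. For the same reason, for each $h$ there are distinct points
$z_{h,1}, \cdots, z_{h,q} \in B$ having equal inner products with $x_h$.

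Suppose that $x_h + z_{h,j} = x_{h'} + z_{h,j'}$. Taking the inner product with
$x_h$ gives $\langle x_h, x_{h'} \rangle = \|x_h\|^2 = \|x_{h'}\|^2$. Hence
$h = h'$, and then $j = j'$.

Now read the points of $B$ as integers written in base $2r$. Adding two of them
causes no carry, so the same implication holds for these integers, and their
sums are smaller than $(2r)^e \leq C q^{1+\eps}$. Identify $\caT$ with a set of
distinct positive integers. Let $\chi_h(t) := t^{x_h}$ and
$\psi_{h,j}(t) := t^{z_{h,j}}$. Let $\varphi_{h,j}$ be the interpolation weights
that extract the coefficient of degree $x_h + z_{h,j}$ from the values on $\caT$
of a polynomial of degree less than $|\caT|$. This gives \eqref{eqn:separation}.
\qed
\end{proof}

\begin{lemma}[Designs \cite{nisan1994}] \label{lem:design}
Let $0 < \gamma < 1/2$ and $\lambda > 0$. There is an integer $A$ such that, for
all integers $m \geq 1$ and $q \leq 2^{\lambda m}$, a set $\Omega$ of size $A m$
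contains $q$ subsets of size $m$ whose pairwise intersections have size at most
$\gamma m$.
\end{lemma}

\begin{proof}
Let $A := \lceil 2^{(1+\lambda)/\gamma} \rceil$ and $\Omega := [m] \times [A]$.
A word of $[A]^m$ agrees in more than $\gamma m$ positions with at most
$2^m A^{(1-\gamma) m}$ words. A greedy choice therefore gives at least
$A^{\gamma m}/2^m \geq q$ words, any two of which agree in at most $\gamma m$
positions. Take their graphs. \qed
\end{proof}

We also recall that a set of size $m$ has at most $2^{\mathrm{H}(\gamma) m}$
subsets of size at most $\gamma m$, where $\mathrm{H}$ is the binary entropy.

\section{Proof of Proposition \ref{prop:first}} \label{app:first}

\paragraph{Setup.}
Let $\eps' := \eps/2$, and let $C$ be the constant of Lemma \ref{lem:separation}
for $\eps'$. Let $m$ be the smallest integer with $2^m \geq C q_1 n^{\eps'}$, and
let $\caT$ be a set of size $\lceil C q_2 n^{\eps'} \rceil$. The lemma gives
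\begin{itemize}
\item functions $\varphi^1, \psi^1, \chi^1$ on $\{0,1\}^m$, with indices in $[q_1]$;
\item functions $\varphi^2, \psi^2, \chi^2$ on $\caT$, with indices in $[q_2]$.
\end{itemize}
Choose $\gamma \in (0, 1/2)$ with $\mathrm{H}(\gamma) \leq \eps'/2$. Since
$2^m = O(n^2)$, the number of sets $\mu \subseteq [m]$ with
$|\mu| \leq \gamma m$ is $\rho = O(n^{\eps'})$. Since
$q_2 \leq n \leq 2^{m/\eps'}$, Lemma \ref{lem:design} gives sets
$Q_r \subseteq \Omega$ of size $m$, for $r \in [q_2]$, with $|\Omega| = O(m)$ and
pairwise intersections of size at most $\gamma m$.

For $v \in \{0,1\}^{\Omega}$, let $v_r \in \{0,1\}^m$ be its restriction to
$Q_r$, and let $v_{-r}$ be its restriction to $\Omega \setminus Q_r$. The labels
are
\begin{align*}
\caG := \big\{ (h, r, w) : h \in [q_1], \; r \in [q_2], \;
w \in \{0,1\}^{\Omega \setminus Q_r} \big\} .
\end{align*}
Thus $G = q_1 q_2 2^{|\Omega| - m} = O(n^K)$. We write the index $j$ as
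$(j_1, j_2) \in [q_1] \times [q_2]$. For $g = (h,r,w)$, $s \in \{0,1\}^m$ and
$t \in \caT$, we define the linear forms
\begin{align*}
\hat{b}(g,s,t) &:= \sum_{j} \varphi^1_{h,j_1}(s) \, \varphi^2_{r,j_2}(t) \, b_{g,j} , \\
\hat{y}(h,r,s,t) &:= \sum_{j} \psi^1_{h,j_1}(s) \, \psi^2_{r,j_2}(t) \, y_j , \\
\hat{c}(v,t) &:= \sum_{h', r'} \chi^1_{h'}(v_{r'}) \, \chi^2_{r'}(t) \,
c_{(h', r', v_{-r'})} .
\end{align*}

\paragraph{Step 1: rewriting $\Phi$.}
With $g$ standing for $(h, r, v_{-r})$, we claim that
\begin{align}
\Phi_{G, q_1 q_2} = \sum_{h, r, v, t}
a_g \; \hat{b}(g, v_r, t) \; \hat{y}(h, r, v_r, t) \; \hat{c}(v,t) .
\label{eqn:rewrite}
\end{align}
Fix $(h,r,v)$, expand the three forms, and call $j'$ the summation index of
$\hat{y}$. By \eqref{eqn:separation}, the sum over $t$ keeps only $r' = r$ and
$j_2' = j_2$. What remains is
\begin{align*}
\sum_{j_1, j_1', j_2, h'}
\varphi^1_{h,j_1}(v_r) \, \psi^1_{h,j_1'}(v_r) \, \chi^1_{h'}(v_r) \;
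a_g \, b_{g,(j_1,j_2)} \, y_{(j_1',j_2)} \, c_{(h', r, v_{-r})} .
\end{align*}
The variables no longer depend on $v_r$. We sum over $v_r \in \{0,1\}^m$, with
$v_{-r}$ fixed, and use \eqref{eqn:separation} again. This keeps only $h' = h$
and $j_1' = j_1$, and gives $\sum_j y_j a_g b_{g,j} c_g$. Summing over $g$ proves
\eqref{eqn:rewrite}.

\paragraph{Step 2: splitting $\hat{y}$.}
Let $F(h,v,t) := \sum_{r' \in [q_2]} \hat{y}(h, r', v_{r'}, t)$, so that
\begin{align*}
\hat{y}(h, r, v_r, t) = F(h,v,t) - \sum_{r' \neq r} \hat{y}(h, r', v_{r'}, t) .
\end{align*}
Fix $g = (h, r, v_{-r})$ and $t$, and let $v_r$ vary. The term of index
$r' \neq r$ depends only on the bits of $v_r$ that lie in $Q_r \cap Q_{r'}$. It is
therefore a multilinear polynomial of degree at most $\gamma m$ in $v_r$. So
there are linear forms $F_{\mu}(g,t)$ in $y$ such that
\begin{align}
\hat{y}(h, r, v_r, t) = F(h,v,t) - \sum_{|\mu| \leq \gamma m} v_r^{\mu} \, F_{\mu}(g,t) ,
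\label{eqn:split}
\end{align}
where $s^{\mu} := \prod_{i \in \mu} s_i$. The point is that $F$ does not depend
on $r$, while $F_{\mu}$ does not depend on $v_r$.

\paragraph{Step 3: grouping the terms.}
We insert \eqref{eqn:split} into \eqref{eqn:rewrite}. For fixed $(h,v)$, the
contribution of $F$ is
\begin{align*}
\sum_{r \in [q_2]} \sum_{t \in \caT} a_{(h,r,v_{-r})} \cdot
\hat{b}\big((h,r,v_{-r}), v_r, t\big) \cdot \big[ F(h,v,t) \, \hat{c}(v,t) \big] .
\end{align*}
This is a right term, with rows $r$ and columns $t$, of width
$|\caT| = O(n^{\eps} q_2)$. The number of pairs $(h,v)$ is
$q_1 2^{|\Omega|} = G \, 2^m / q_2 = O(G n^{\eps} q_1/q_2)$.

Next, fix $(r, w, t, \mu)$, and let $v(s)$ be the point with $v_r = s$ and
$v_{-r} = w$. The contribution of $F_{\mu}$ is
\begin{align*}
- \sum_{h \in [q_1]} \sum_{s \in \{0,1\}^m}
\big[ F_{\mu}((h,r,w), t) \, a_{(h,r,w)} \big] \cdot
\big[ s^{\mu} \, \hat{b}((h,r,w), s, t) \big] \cdot \hat{c}(v(s), t) .
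\end{align*}
This is a left term, with rows $h$ and columns $s$, of width
$2^m = O(n^{\eps} q_1)$. The number of tuples $(r,w,t,\mu)$ is
$(G/q_1) |\caT| \rho = O(G n^{\eps} q_2/q_1)$. \qed

\section{From identities to algorithms} \label{app:algo}

Let $\mathsf{MM}(n, W) \geq n W + W^2$ be an upper bound on the cost of
multiplying an $n \times W$ matrix by a $W \times W$ matrix.

\begin{lemma} \label{lem:algo}
Suppose that $\Phi_{G, n_2}$ is a sum of $R$ right terms of width $W$ and $R'$
left terms of width $W'$. Let
\begin{align*}
E := R \, \mathsf{MM}(n_1, W) + R' \, \mathsf{MM}(n_3, W') + G (n_1 + n_2 + n_3) .
\end{align*}
Then, for every $\sigma > 0$, the tensor \eqref{eqn:moment} can be computed in
$O((N/G) E^{1+\sigma} + E^K)$ operations, where $K$ depends only on $\sigma$.
\end{lemma}

\begin{proof}
Cut the triples into $\lceil N/G \rceil$ batches, padding with zeros. For one
batch, let $\mathbf{z}$ list all its input coordinates. Let $a[i]$ and $c[k]$
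denote the families of $i$-th coordinates of the $\ba_g$ and of $k$-th
coordinates of the $\bc_g$. Let $\mathbf{p}$ list
\begin{itemize}
\item the entries of $\alpha(a[i])^T \bB(b)$, for every right term and every $i \in [n_1]$;
\item the entries of $\bB(b) \, \alpha(c[k])$, for every left term and every $k \in [n_3]$.
\end{itemize}
Both $\mathbf{z}$ and $\mathbf{p}$ have at most $E$ entries. Substitute $a[i]$
and $c[k]$ in the identity and take the coefficient of $y_j$. This expresses the
entry $(i,j,k)$ of the sum over the batch as a fixed linear combination of the
entries of $\mathbf{p} \mathbf{z}^T$. Hence
$\bM = \Lambda(\sum \mathbf{p} \mathbf{z}^T)$ for a fixed linear map $\Lambda$,
where the sum runs over the batches. We compute this in four steps.
\begin{enumerate}
\item Evaluate the entries of all the $\alpha(\cdot)$ and $\bB(b)$. They are at
most $E$ fixed linear forms in $\mathbf{z}$. Over all the batches, this is one
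matrix product with dimensions $E, E, \lceil N/G \rceil$.
\item Compute $\mathbf{p}$, in at most $E$ operations per batch.
\item Compute $\sum \mathbf{p} \mathbf{z}^T$. This is one matrix product with
dimensions $E, \lceil N/G \rceil, E$.
\item Apply $\Lambda$ once, in $O(E^5)$ operations.
\end{enumerate}
We bound the cost of Steps 1 and 3 with \eqref{eqn:long}. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:moment}}

\paragraph{Two bounds on rectangular products.}
For $0 \leq x \leq e/2$, we write $(e,x,x) = x (2,1,1) + (e - 2x)(1,0,0)$ and get
\begin{align}
\omega(e,x,x) \leq e + x + \kappa x . \label{eqn:rect1}
\end{align}
For $e/2 \leq x \leq e$, we write
$(e,x,x) = (e-x)(2,1,1) + (2x-e)(1,1,1)$. With $\omega \leq 9/4$, this gives
$\omega(e,x,x) \leq e + x + \kappa (e - x) + (2x - e)/4$. Together, the two cases
show that, for $0 \leq \delta \leq e/2$ and $0 \leq x \leq e/2 + \delta$,
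\begin{align}
\omega(e,x,x) \leq e + x + \frac{\kappa e}{2} + \frac{\delta}{2} . \label{eqn:rect2}
\end{align}

\paragraph{Reduction to nearly balanced formats.}
By increasing the $e_i$ within $[0,1/2]$ and permuting the factors, we may assume
that $e_1 + e_2 + e_3 = 1$ and $e_2 \leq e_3 \leq e_1$. In particular,
$e_1 \geq 1/3$.

If $e_1 \geq 1/2 - \kappa/6$, then $e_1 \leq \tau$ and $e_2 + e_3 \leq \tau$. We
form the vectors $\bb_g \otimes \bc_g$, and \eqref{eqn:long} gives the result.
So we assume that $e_1 < 1/2 - \kappa/6$.

\paragraph{Choice of the split.}
Let
\begin{align*}
\delta := \kappa \left(e_1 - \tfrac{1}{3}\right), \qquad
x_1 := \tfrac{1}{2} - e_1 - \delta, \qquad
x_2 := \tfrac{1}{2} - e_3 + \delta .
\end{align*}
We have $0 \leq \delta \leq \kappa/6 \leq e_1/2$. So $x_1, x_2 \geq 0$, and
$x_1 + x_2 = e_2$. The inequality $e_2 \leq e_1$ gives $x_1 \leq e_3/2$, and
$e_2 \leq e_3$ gives $x_2 \leq e_1/2 + \delta$.

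We apply Proposition \ref{prop:first} with a small parameter $\eps'$, with
$n = \lceil D \rceil$ and $q_i = \lceil D^{x_i} \rceil$, padding the $\bb_g$ with
zeros. We now bound $\log_D (E/G)$ in Lemma \ref{lem:algo}, up to $O(\eps')$.
By \eqref{eqn:rect2}, the right terms contribute
\begin{align*}
x_1 - x_2 + \omega(e_1, x_2, x_2)
\leq x_1 + e_1 + \frac{\kappa e_1}{2} + \frac{\delta}{2}
= \frac{1}{2} + \frac{\kappa e_1 - \delta}{2} = \tau .
\end{align*}
By \eqref{eqn:rect1}, the left terms contribute
\begin{align*}
x_2 - x_1 + \omega(e_3, x_1, x_1)
\leq x_2 + e_3 + \kappa x_1
\leq \frac{1}{2} + \delta + \kappa \left(\frac{1}{2} - e_1\right) = \tau .
\end{align*}
The inputs contribute $e_1 \leq \tau$. For $\eps'$ small enough, we thus have
$E = O(G D^{\tau + \eps/2})$. Once $\eps'$ is fixed, $E$ is polynomial in $D$, so
we can choose $\sigma$ such that $E^{\sigma} = O(D^{\eps/2})$.
Lemma \ref{lem:algo} concludes. \qed

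\subsection{Proof of Corollary \ref{cor:rank}}

Apply Proposition \ref{prop:first} with $q_1 = q_2 = \lceil \sqrt{n} \rceil$ and
the parameter $\eps/3$, assuming $\eps < 1$. Substitute $a[i]$ for $a$, $c[k]$
for $c$, and $T_{ijk}$ for $y_j$ (with $T_{ijk} = 0$ for $j > n$). Then sum over
$i$ and $k$. The form $\Phi$ becomes $\bT^{\oplus G}$. A right term becomes
\begin{align*}
\sum_{i \in [n]} \alpha(a[i])^T \, \bB(b) \,
\Big( \sum_{k} \upsilon(T_{i \cdot k}, c[k]) \Big) ,
\end{align*}
where the last factor is linear in the $\bc_g$. This is a restriction of
$\langle n, W, W \rangle$ with $W = O(n^{1/2 + \eps/3})$. The same holds for a
left term, with the first and third factors exchanged, so both orientations of
the format occur. Cutting each $\bB(b)$ into $O(n^{2\eps/3})$ blocks of side
$\lceil \sqrt{n} \rceil$ gives the claim. \qed

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

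\paragraph{Reduction to a polynomial.}
We may assume that the point is $\bfeta = 0$. We run the program there, and we
replace each univariate function by its Taylor polynomial of degree $d$ at the
value met. This does not change the derivatives of $f$ up to order $d$, and it
multiplies $N$ and $N_{\times}$ by $O(d)$. The gates are now $z_v = F_v(z)$.
Each $F_v$ is a constant, an input $\eta_s$, a sum of two earlier gates, a scalar
multiple of an earlier gate, or a product of two earlier gates. There are
$O(N_{\times})$ gates of the last kind.

\paragraph{The $2n+1$ rule.}
Consider the Lagrangian
\begin{align*}
J(z, \lambda) := z_{\mathrm{out}} + \sum_v \lambda_v \big( F_v(z) - z_v \big) .
\end{align*}
Let $z^*_v \in \R[\bfeta]$ be the values of the gates. Let
$\lambda^*_v \in \R[\bfeta]$ be their adjoints, defined backward by
\begin{align*}
\lambda^*_v = \mathbf{1}_{v = \mathrm{out}}
+ \sum_{w > v} \lambda^*_w \, \frac{\partial F_w}{\partial z_v}(z^*) .
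\end{align*}
Then $J(z^*, \lambda^*) = f$, and all the first partial derivatives of $J$ in $z$
and $\lambda$ vanish at $(z^*, \lambda^*)$.

Let $k := \lfloor d/2 \rfloor \geq 1$, and let $(\tilde{z}, \tilde{\lambda})$ be
$(z^*, \lambda^*)$ truncated at degree $k$ in $\bfeta$. Every monomial of a
truncation error has degree at least $k+1$. In the expansion of $J$ around
$(z^*, \lambda^*)$, each term other than $f$ contains at least two such errors.
Since $2k + 2 > d$, the polynomials $J(\tilde{z}, \tilde{\lambda})$ and $f$ agree
up to degree $d$.

\paragraph{Cost.}
We obtain $\tilde{z}$ and $\tilde{\lambda}$ by one forward pass and one backward
pass on polynomials truncated at degree $k$. A monomial of degree at most $k$
has at most $2^k$ divisors, so the two passes cost $O(N S^k)$.

The residual $F_v(\tilde{z}) - \tilde{z}_v$ vanishes except at the product gates.
Hence $J(\tilde{z}, \tilde{\lambda}) - \tilde{z}_{\mathrm{out}}$ is a sum of
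$O(N_{\times})$ products of three known polynomials of degree at most $k$, one of
which may be a constant. Fix degrees $d_1, d_2, d_3 \leq k$ with
$d_1 + d_2 + d_3 \leq d$. For the $g$-th product, let $\ba_g, \bb_g, \bc_g$ be
the coefficient vectors of the homogeneous parts of these degrees. Their sizes
are at most $D^{d_i/d}$, where $D = S^d$ and $d_i/d \leq 1/2$. By
Theorem \ref{thm:moment} with the parameter $\eps/d$, the tensor
\eqref{eqn:moment} costs $O(N_{\times} S^{\tau d + \eps} + S^K)$. Collecting its
entries by monomial takes $O(S^d)$ further operations. There are $O(1)$ triples
of degrees, which ends the proof. \qed

\section{Going below the square root} \label{app:second}

\subsection{Proof of Proposition \ref{prop:second}}

By padding, we may assume that $q = 2^{Lm}$ with $m \geq 1$. We index the $y_j$
by the additive group $\mathcal{J} := \mathbb{F}_2^{Lm}$. We will build a set of
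labels $\caG$ and a family $\caU$ of at most $L G 2^{2m}$ bilinear forms such that
every monomial $y_j a_g c_g$ belongs to
\begin{align*}
V := \operatorname{span} \big\{ a_{g'} \, \upsilon(y,c), \;
\upsilon(y,a) \, c_{g'} \; : \; \upsilon \in \caU, \; g' \in \caG \big\} .
\end{align*}
This is enough. Indeed, multiplying these expressions by $b_{g,j}$ and summing
over $(g,j)$ gives one right term and one left term, of width at most
$L G 2^{2m} = L G q^{2/L}$.

\paragraph{One level.}
Choose $\gamma \in (0,1/2)$ with $\mathrm{H}(\gamma) \leq 1/L$. Fix
$\ell \in [L-1]$ and let $m' := (L - \ell) m$. We write the elements of
$\mathcal{J}$ as $(h,k)$, with $h \in \mathbb{F}_2^{\ell m}$ and
$k \in \mathbb{F}_2^{m'}$. Lemma \ref{lem:design} gives sets
$Q_h \subseteq \Omega_{\ell}$ of size $m'$, with $|\Omega_{\ell}| = O(m)$ and
pairwise intersections of size at most $\gamma m'$. For
$v \in \mathbb{F}_2^{\Omega_{\ell}}$, let $v_h$ be its restriction to $Q_h$, and
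let $v^{h \leftarrow k}$ be $v$ with this restriction overwritten by $k$.
With $\mathrm{dist}$ the Hamming distance, we define
\begin{align*}
C_{\ell}(v) := \{ (h,k) : \mathrm{dist}(k, v_h) \leq \gamma m' \}, \qquad
\pi_{\ell}(v, (h,k)) := (v^{h \leftarrow k}, \, v_h) .
\end{align*}
These objects have three properties.
\begin{enumerate}
\item[(a)] $|C_{\ell}(v)| \leq 2^{\ell m + \mathrm{H}(\gamma) m'} \leq 2^{(\ell+1) m}$.
\item[(b)] The map $\pi_{\ell}$ takes at most $2^{|\Omega_{\ell}|} \, q \, 2^{-\ell m}$ values.
\item[(c)] If $(v,j) \neq (v',j')$ have the same image under $\pi_{\ell}$, then
$j' \in C_{\ell}(v)$.
\end{enumerate}
To check (c), let $j = (h,k)$ and $j' = (h',k')$. The image and $h$ determine
$(v,k)$, so $h \neq h'$. Now $k'$ is the restriction of $v^{h \leftarrow k}$ to
$Q_{h'}$. It can differ from $v_{h'}$ only on $Q_h \cap Q_{h'}$.

\paragraph{Labels.}
A label is a tuple $g = (v^{\ell}, t^{\ell})_{\ell \in [L-1]}$, with
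$v^{\ell} \in \mathbb{F}_2^{\Omega_{\ell}}$ and $t^{\ell} \in \mathcal{J}$. So
$G = 2^{O(m)}$ is polynomial in $q$. We call $(v^{\ell}, t^{\ell})$ the level
$\ell$ of $g$. For $\ell < L$, we say that $j$ is \emph{$\ell$-cached at $g$} if
$j + t^{\ell} \in C_{\ell}(v^{\ell})$. This depends only on level $\ell$ of $g$.
By convention, every $j$ is $L$-cached at every $g$.

\paragraph{The family $\caU$.}
First, $\caU$ contains $y_j c_g$ whenever $j$ is $1$-cached at $g$. By (a), there
are at most $G 2^{2m}$ such forms.

Second, for each $\ell \in [L-1]$, we partition the pairs $(g,j)$ such that $j$
is $(\ell+1)$-cached at $g$. Two pairs are in the same class when they agree on
the following data:
\begin{itemize}
\item all the components of $g$ other than $v^{\ell}$ and $t^{\ell+1}$;
\item the value $\pi_{\ell}(v^{\ell}, j + t^{\ell})$;
\item the value $j + t^{\ell+1}$.
\end{itemize}
If $\ell = L-1$, there is no $t^{\ell+1}$, and the last item is omitted. For each
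class, $\caU$ contains the sum of the $y_j c_g$ over that class. By (a) and (b),
the number of classes for $\ell < L - 1$ is at most
\begin{align*}
\frac{G}{2^{|\Omega_{\ell}|} \, q} \cdot 2^{|\Omega_{\ell}|} \, q \, 2^{-\ell m}
\cdot 2^{(\ell+2) m} = G \, 2^{2m} .
\end{align*}
For $\ell = L - 1$, it is at most $G 2^m$. Hence $|\caU| \leq L G 2^{2m}$.

Let $(g,j) \neq (g',j')$ be in the same class. Then $g$ and $g'$ agree on the
levels below $\ell$, and on $t^{\ell}$. The two arguments of $\pi_{\ell}$ are
distinct: otherwise $v^{\ell}$ and $j$ would agree, and so would $t^{\ell+1}$ by
the last item. Therefore, by (c),
\begin{align}
j' \text{ is $\ell$-cached at } g . \label{eqn:cached}
\end{align}

\paragraph{Induction on the level.}
We prove the following statement for $\ell = 1, \cdots, L$:
\begin{quote}
if $j$ is $\ell$-cached at $g$, and if $g''$ agrees with $g$ on the levels below
$\ell$, then $y_j c_g a_{g''} \in V$ and $y_j a_g c_{g''} \in V$.
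\end{quote}
Since $V$ is invariant under the exchange of $a$ and $c$, it suffices to prove
the first membership. For $\ell = 1$, it holds because $y_j c_g \in \caU$.

Assume the statement for $\ell$. Let $j$ be $(\ell+1)$-cached at $g$, and let
$g''$ agree with $g$ on the levels up to $\ell$. Multiplying the form of the
class of $(g,j)$ by $a_{g''}$, we get
\begin{align*}
y_j c_g a_{g''} + \sum_{(g',j') \neq (g,j)} y_{j'} c_{g'} a_{g''} \in V ,
\end{align*}
where the sum runs over the rest of the class. By \eqref{eqn:cached}, each $j'$
is $\ell$-cached at $g$, hence also at $g''$. Moreover, $g'$ and $g''$ agree on
the levels below $\ell$. The second membership of the induction hypothesis gives
$y_{j'} a_{g''} c_{g'} \in V$. So $y_j c_g a_{g''} \in V$.

Taking $\ell = L$ and $g'' = g$ shows that $y_j a_g c_g \in V$ for all $j$ and
$g$. \qed

\subsection{Proof of Theorem \ref{thm:shallow}}

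\paragraph{Formats with a small middle factor.}
Apply Proposition \ref{prop:second} with $L = 16$. The width satisfies
$W = O(G q^{1/8})$ and $W = O(q^{K_0})$, for an absolute constant $K_0 \geq 1$.
Apply \eqref{eqn:long} with $\eps = 1/(8 K_0)$, let $k$ be the corresponding
integer, and let $K_1 := k K_0$. If $n \geq q^{K_1}$, then $W^k = O(n)$. So we
can take $\mathsf{MM}(n, W) = O(n W q^{1/8})$. For the format $(n, q, n)$,
Lemma \ref{lem:algo} then applies with
\begin{align}
E = O(G \, n \, q^{1/4}) . \label{eqn:wide}
\end{align}

\paragraph{Moment tensors.}
Let $d_0 := 8 K_1 + 4$ and $d \geq d_0$. Let $p$ be the largest integer that has
the parity of $d$ and satisfies $p \leq d/(2 K_1 + 1)$. Then
$p \geq d/(4 K_1 + 2)$, and $p' := (d - p)/2 \geq K_1 p$. The tensor
\eqref{eqn:shallow} has the form \eqref{eqn:moment}, with
\begin{align*}
\ba_g = w_g \, \bx_g^{\otimes p'}, \qquad
\bb_g = \bx_g^{\otimes p}, \qquad
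\bc_g = \bx_g^{\otimes p'} .
\end{align*}
Here $q = S^p$ and $n = S^{p'} \geq q^{K_1}$, and the three vectors are formed in
$O(n)$ operations. Since $E$ is polynomial in $S$, we can choose $\sigma$ in
Lemma \ref{lem:algo} such that $E^{\sigma} = O(S^{p/8})$. By \eqref{eqn:wide},
the exponent of $S$ in the cost per sample is at most
\begin{align*}
p' + \frac{p}{4} + \frac{p}{8} = \frac{d}{2} - \frac{p}{8}
\leq \left( \frac{1}{2} - \eps_0 \right) d ,
\qquad \text{where } \eps_0 := \frac{1}{32 K_1 + 16} .
\end{align*}

\paragraph{Evaluation of polynomials.}
After appending a coordinate equal to $1$ to each point, we can write the
polynomial as $\bx \mapsto \langle \bT, \bx^{\otimes d} \rangle$. The algorithm
above is an arithmetic circuit. With $O(S^d)$ more gates, it computes the scalar
$\langle \bT, \sum_g w_g \bx_g^{\otimes d} \rangle$. The derivatives of this
scalar with respect to the $w_g$ are the $N$ required values. By the
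Baur--Strassen theorem \cite{baur1983}, they can all be computed within a
constant factor of the same cost. \qed

\end{document}
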